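# ITERATIVE HARD THRESHOLDING AT THE ORACLE RATE: WARM STARTS AND WIDE MATRICES UNDER GAUSSIAN SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard thresholding algorithms are observed to recover an $m\times n$ matrix of rank $r$ from barely more than $d=r(m+n-r)$ measurements, whereas their guarantees require a large multiple of $d$. For Gaussian sensing and a small constant stepsize, we prove two guarantees for iterative hard thresholding which remain valid with exactly $d$ measurements. First, for every shape and rank, the algorithm converges to the sensed matrix with high probability from any rank $r$ starting point which is independent of the sensing operator and lies within Frobenius distance $c\sigma_r/\log^2 d$. Second, for matrices of bounded rank and condition number with $m\le cn/\log^4 n$, the usual spectral starting point suffices. For such matrices with a small fixed aspect ratio $\gamma=m/n$, recovery extends to within $\exp(-c\gamma^{-1/4})$ of the oracle rate. The proof follows the error through the singular values of the linearized problem, one scale at a time.

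**Key words.** Low-rank matrix recovery, iterative hard thresholding, phase transition, basin of attraction, random matrices

**AMS subject classifications.** 15A29, 15A83, 60B20, 65F10, 65J20, 90C26

## 1. Introduction.

Let $X_0\in\mathbb R^{m\times n}$ have rank $r$, where $m\le n$, and write $\sigma_r$ for its smallest nonzero singular value. We wish to recover $X_0$ from the measurements

$$b_\ell=\mathcal A(X_0)_\ell=\operatorname{trace}(A_\ell^*X_0),\qquad \ell=1,\dots,p. \tag{1.1}$$

Throughout, $X_0$ is fixed in advance and the sensing matrices $A_\ell$ have independent $\mathcal N(0,1/p)$ entries. The rank $r$ matrices form a manifold of dimension $d=r(m+n-r)$, and $p=d$ is called the *oracle rate*. We use the parameters

$$\rho:=\frac dp,\qquad \gamma:=\frac mn,\qquad K:=p-d,\qquad L:=\log\frac{4d}{K+1}. \tag{1.2}$$

Thus $L$ is about $\log(1/(1-\rho))$ when $\rho$ is close to one, and $L=\log 4d$ at the oracle rate.

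Among the simplest recovery methods is iterative hard thresholding (IHT) [5, 8], Algorithm 1. Here $H_r$ returns a best rank $r$ approximation, with ties broken by a fixed measurable rule.

> **Algorithm 1** IHT
>
> **Input:** $\mathcal A$, $b$, $r$, a stepsize $\mu$, and $X^0$ (by default $X^0=H_r(\mathcal A^*(b))$)
>
> **Repeat** for $j=0,1,\dots$: $\quad X^{j+1}=H_r\big(X^j+\mu\mathcal A^*(b-\mathcal A(X^j))\big)$

Tanner and Wei [15] introduced a variant with an adaptive stepsize and found empirically that it succeeds up to $\rho$ between $0.85$ and $0.95$ under Gaussian sensing. They also found that the region of success grows when slower convergence is tolerated. Related algorithms behave similarly [18]. This raises the question of how close to $\rho=1$ hard thresholding can go.

Existing theory does not reach this range. The guarantees in [5, 8, 15, 18] rest on restricted isometry constants and need $p\ge Cd$ for a large constant $C$. Even local convergence is delicate near $\rho=1$. The smallest singular value of $\mathcal A$ on the tangent space at $X_0$ is of order $(K+1)/d$. A perturbation argument therefore certifies only a basin of attraction which shrinks polynomially in this quantity.

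Our first result says that for a starting point which does not depend on $\mathcal A$, the loss is only logarithmic. It holds for all shapes, ranks and spectra.

**THEOREM 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\le p\le 2d$, $0<\mu\le c$, and*

$$d^{-1/4}\le\vartheta\le c/L^2. \tag{1.3}$$

*Let $X^0$ have rank $r$, be independent of $\mathcal A$, and satisfy $\|X^0-X_0\|_F\le\vartheta\sigma_r$. Then, with probability at least*

$$1-C\vartheta^{1/4}e^{-cK}-Ce^{-c\sqrt d}, \tag{1.4}$$

*the iterates of IHT satisfy*

$$\|X^j-X_0\|_F\le C\|X_0\|_F\exp\Big(-c\mu\vartheta\Big(\frac{K+1}{d}\Big)^2j\Big)\qquad\text{for all } j\ge0. \tag{1.5}$$

For wide matrices of bounded rank and condition number, no warm start is needed.

**THEOREM 1.2.** *For every $\kappa\ge1$ there are $c,C>0$, depending only on $\kappa$, with the following property. Let $\|X_0\|_F\le\kappa\sigma_r$, $d\le p\le2d$ and $0<\mu\le c$. Let $\vartheta$ satisfy (1.3), and suppose that $m/n\le\vartheta^2$. Then IHT started at $X^0=H_r(\mathcal A^*(b))$ satisfies (1.5) with probability at least (1.4).*

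The choices $\vartheta=c/L^2$ and $\vartheta=\sqrt\gamma$ give the two parts of the next statement.

**COROLLARY 1.3.** *Let $\|X_0\|_F\le\kappa\sigma_r$, and run IHT from $H_r(\mathcal A^*(b))$ with $0<\mu\le c$. Here $c,C>0$ depend only on $\kappa$.*

*(a) If $m\le cn/\log^4n$, then IHT recovers $X_0$ from exactly $p=r(m+n-r)$ measurements, with probability at least $1-C/\sqrt{\log n}$.*

*(b) If $\gamma\le c$ is fixed and $1/2\le\rho\le1-\exp(-c\gamma^{-1/4})$, then IHT recovers $X_0$ with probability tending to one as $n\to\infty$.*

Part (a) uses one measurement fewer than the uniqueness bound of Eldar, Needell and Plan [4]. It includes cases in which $X_0$ is almost surely not the only rank $r$ solution of (1.1); see Section 3.

The manuscript is organized as follows. Section 2 proves the two theorems. Section 3 compares them with what is known for other algorithms, and Section 4 states what remains open.

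## 2. IHT near the oracle rate.

The linearized iteration indicates what to expect. By time $\mu j=s^{-2}$ it has removed the error along all singular directions with singular value well above $s$. About $sd$ directions remain. If the initial error has size $\varepsilon$ and is evenly spread, the remaining error has size $\varepsilon\sqrt s$.

We show that the nonlinear terms then have small relative size at *every* scale $s$. The main difficulty is that nonlinear errors made early might concentrate in the few slowest directions. To exclude this, we compare IHT with auxiliary runs in which the smallest singular values are set to zero. Such a run is independent of how the deleted singular vectors lie within their span.

Auxiliary sequences which restore independence are used, with other deletions, in [10, 13]. Measuring the error against the spectrum of the linearization is familiar from the theory of nonlinear Landweber iteration [7].

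### 2.1. Coordinates and scales.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\lesssim$ for inequality up to an absolute constant. By scaling and rotation invariance we may assume that $\sigma_r=1$ and that $X_0$ vanishes outside its leading $r\times r$ block $\Sigma$. The tangent space $T$ at $X_0$ consists of the matrices $x$ below, and we define $\Phi$ on it:

$$x=\begin{pmatrix}x_a&x_c\\x_b&0\end{pmatrix},\qquad \Phi(x):=\begin{pmatrix}0&0\\0&x_b(\Sigma+x_a)^{-1}x_c\end{pmatrix}.$$

For any matrix $X$, the lower case letter $x$ denotes the projection of $X-X_0$ onto $T$. If $X$ has rank at most $r$ and $|x|\le1/2$, then $X=X_0+x+\Phi(x)$. We have $\Phi(0)=0$ and $D\Phi(0)=0$, and the derivatives $D^2\Phi$, $D^3\Phi$ are bounded by absolute constants on $|x|\le1/2$.

Let $\Pi$ be the projection of $T$ which keeps $x_a$ and $x_b$. It has rank $mr$. Since $\Phi$ is linear in $x_c$,

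$$D^2\Phi(x)[v,y]=F(x)[\Pi v,y]+F(x)[\Pi y,v],\qquad F(x)[a,y]:=D^2\Phi(x)[a,y-\tfrac12\Pi y]. \tag{2.1}$$

Let $S$ and $\mathcal A_\perp$ be the restrictions of $\mathcal A$ to $T$ and $T^\perp$. They are independent.

Put $k_*=K+\vartheta^{-1/4}$, and let $s_*$ be the smallest power of two which is at least $k_*/(2d)$. The *scales* are $\mathcal S=\{1,\frac12,\dots,s_*\}$, and there are $O(L)$ of them. For $s\in\mathcal S$ define two projections.

- $P_s$ projects onto the right singular vectors of $S$ belonging to its $\lfloor sd\rfloor$ smallest singular values.
- $Q_s$ projects onto the corresponding left singular vectors together with $\ker S^*$.

Then $Q_sS=SP_s$ and $\operatorname{rank}Q_s\le3sd$. The blocks are $P^t=P_t-P_{t/2}$ for $t>s_*$ and $P^{s_*}=P_{s_*}$, and likewise $Q^t$. For $v\in T$ set

$$w(v)=\sum_{t\in\mathcal S}\sqrt t\,|P^tv|,\qquad \|v\|_s=|v|+w(v)/\sqrt s .$$

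The same notation is used on $\mathbb R^p$, with $Q^t$ in place of $P^t$. Note that

$$\|P_tv\|_s\lesssim\sqrt{t/s}\,|v|,\qquad \|Q_tu\|_s\lesssim\sqrt{t/s}\,|u|\qquad(t\ge s). \tag{2.2}$$

The auxiliary sensing operators are $\mathcal A_s:=\mathcal A-SP_s$. Finally, put $\omega=1$ in the proof of Theorem 1.1 and $\omega=\vartheta$ in the proof of Theorem 1.2. In both cases $\operatorname{rank}\Pi\le\omega^2d$. Set $\theta_s=\omega+\sqrt s$.

### 2.2. Properties of the sensing operator.

We use the following known results.

*Intermediate singular values* [14]. For a $q\times q$ matrix with $\mathcal N(0,1/q)$ entries, the $k$th smallest singular value lies in $[ck/q,Ck/q]$ with probability at least $1-Ce^{-ck^2}$.

*Smallest singular value* ([2], [6, Proposition A.3]). For $a>0$,

$$\mathbb P\big(\sigma_{\min}(S)\le a(K+1)/p\big)\le(ea)^{K+1}. \tag{2.3}$$

*Chevet's inequality* [16]. Let $W$ denote Gaussian width, and let $\operatorname{rad}$ denote the largest norm in a set. For a standard Gaussian matrix $G$,

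$$\mathbb E\sup_{u\in\mathcal U,z\in\mathcal Z}\langle u,Gz\rangle\lesssim W(\mathcal U)\operatorname{rad}\mathcal Z+W(\mathcal Z)\operatorname{rad}\mathcal U.$$

We also use Gaussian concentration, the Sudakov–Fernique inequality, and standard bounds for random projections [16].

**LEMMA 2.1.** *There is an absolute $C_0\ge1$ such that, with probability at least $1-Ce^{-ck_*}$, the following hold for all $s\in\mathcal S$.*

*(a) $|\mathcal AZ|$ and $|\mathcal A_sZ|$ are at most $C_0|Z|$ whenever $\operatorname{rank}Z\le4r$.*

*(b) $\|SP_s\|\lesssim s$, and $|Sv|\gtrsim s|v|$ whenever $P_sv=0$.*

*(c) If $\|x\|_s\le1/2$, then for all $v,y\in T$ and $u\in\mathbb R^p$,*

$$|D^2\Phi(x)[v,y]|\lesssim\theta_s\big(\|v\|_s|y|+|v|\|y\|_s\big), \tag{2.4}$$

$$|\langle u,\mathcal A_\perp D^2\Phi(x)[v,y]\rangle|\lesssim\sqrt s\,\theta_s\big(\|u\|_s\|v\|_s|y|+\|u\|_s|v|\|y\|_s+|u|\|v\|_s\|y\|_s\big). \tag{2.5}$$

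*Proof.* For $\mathcal A$, part (a) follows from Chevet's inequality and concentration, since $p\ge r(m+n)/2$. Elements of $T$ have rank at most $2r$, so $\|S\|\lesssim1$, which gives (a) for $\mathcal A_s$.

The matrix $S$ contains a $d\times d$ Gaussian matrix and extends to a $p\times p$ one. Since $K\le2sd$, part (b) follows from [14] by interlacing.

For (c), the range of $P_t$ is uniformly distributed. Hence, with the stated probability, $\|\Pi P_t\|\lesssim\omega+\sqrt t$ for all $t\in\mathcal S$. We condition on such an $S$. Split $v$ into $P_{\bar s}v$ and the blocks above $\bar s$, where $\bar s\in\mathcal S$ is comparable to $\max(s,\omega^2)$. This gives

$$|\Pi v|\lesssim\theta_s|v|+w(v)\lesssim\theta_s\|v\|_s, \tag{2.6}$$

and (2.4) follows from (2.1).

Let $B=\{w\le1\}$, and let $g$ be a standard Gaussian vector. The Gaussian Poincaré inequality gives

$$W(\Pi B)=\mathbb E\max_t t^{-1/2}|P^t\Pi g|\le\max_t t^{-1/2}\|P^t\Pi\|_F+\sum_t t^{-1/2}\|P^t\Pi\|.$$

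We have $\|P^t\Pi\|_F\lesssim(\omega+\sqrt t)\sqrt{d\min(t,\omega^2)}\lesssim\omega\sqrt{td}$. The last sum is $\lesssim\omega\sqrt d+L\lesssim\omega\sqrt d$, because $\omega\ge d^{-1/4}$. So $W(\Pi B)\lesssim\omega\sqrt d$. In the same way $W(B)\lesssim\sqrt d$, both in $T$ and in $\mathbb R^p$.

For powers of two $a,a'\ge1$ put

$$\mathcal U=\{u:|u|\le1,\ \|u\|_s\le a\},$$

$$\mathcal Z=\{F(x)[\Pi v,y]:\ \|x\|_s\le\tfrac12,\ \|v\|_s\le1,\ |y|\le1,\ \|y\|_s\le a'\}.$$

Then $W(\mathcal U)\lesssim a\sqrt{sd}$. By (2.6), $\operatorname{rad}\mathcal Z\lesssim\theta_s$, and two points of $\mathcal Z$ are at distance

$$\lesssim\theta_s|x-\tilde x|+|\Pi(v-\tilde v)|+\theta_s|y-\tilde y|.$$

The Sudakov–Fernique inequality therefore gives $W(\mathcal Z)\lesssim a'\theta_s\sqrt{sd}$. By Chevet's inequality and concentration,

$$\sup_{u\in\mathcal U,\,Z\in\mathcal Z}|\langle u,\mathcal A_\perp Z\rangle|\lesssim(a+a')\sqrt s\,\theta_s$$

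outside an event of probability $\exp(-sd(a+a')^2)$. A union bound over $a,a',s$, followed by homogeneity and (2.1), proves (2.5). ∎

One further consequence of rotation invariance is central. Let $s\le t$ be scales. Given $\mathcal A_t$, the range of $P_s$ is a uniformly distributed subspace of the range of $P_t$. So if $z\in T$ is a function of $\mathcal A_t$, then with probability at least $1-e^{-sd}$,

$$|P_sz|\lesssim\sqrt{s/t}\;|P_tz|. \tag{2.7}$$

Taking $t=1$ covers deterministic $z$. Note also that $\mathcal A_{2t}$ is a function of $\mathcal A_t$.

### 2.3. One scale.

Sections 2.3 and 2.4 are deterministic. We assume the conclusions of Lemma 2.1 and $\mu\le1/(2C_0^2)$. Fix $\varepsilon>0$ and put

$$g_s:=\varepsilon\theta_s .$$

This is the relative size of the nonlinear terms at scale $s$. We consider only scales for which $g_s\log(2/s)$ is below a sufficiently small absolute constant. In particular, $\varepsilon\sqrt s\le g_s$ is small.

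Call $\mathcal B$ *admissible at scale $s$* if it is $\mathcal A$, or $\mathcal A_t$ with $t\le s$. An admissible operator agrees with $\mathcal A$ on $T^\perp$ and on every block above $s$.

Suppose $\|x\|_s,\|\tilde x\|_s\le M\varepsilon\sqrt s$ and $Mg_s\le1/2$. Integrating (2.5) along segments gives

$$\begin{aligned}|\langle u,\mathcal A_\perp D\Phi(x)v\rangle|&\lesssim Mg_ss\,\|u\|_s\|v\|_s,\\ |\langle u,\mathcal A_\perp(\Phi(x)-\Phi(\tilde x))\rangle|&\lesssim Mg_ss\,\|u\|_s\|x-\tilde x\|_s.\end{aligned} \tag{2.8}$$

**LEMMA 2.2.** *There is an absolute $C_1\ge1$ with the following property. Let $X,\tilde X$ have rank $r$ and satisfy $\|x\|_s,\|\tilde x\|_s\le M\varepsilon\sqrt s$, where $Mg_s\log(2/s)$ is sufficiently small. Put $\Delta=X-\tilde X$ and $v=x-\tilde x$. Then for admissible $\mathcal B$,*

$$\|v\|_s\le C_1\big(|v|+|\mathcal B\Delta|/s\big),\qquad |(I-P_s)v|\le C_1\big(|\mathcal B\Delta|/s+Mg_s\|v\|_s\big). \tag{2.9}$$

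*Proof.* For $t>s$ we have $SP^tv=Q^t\mathcal B\Delta-Q^t\mathcal A_\perp(\Phi(x)-\Phi(\tilde x))$. By Lemma 2.1(b), (2.2) and (2.8),

$$t|P^tv|\lesssim|\mathcal B\Delta|+Mg_s\sqrt{st}\,\|v\|_s .$$

Dividing by $t$ and summing gives the second bound. Dividing by $\sqrt{st}$ and summing, and using (2.2) for $P_sv$, gives

$$\|v\|_s\lesssim|v|+|\mathcal B\Delta|/s+Mg_s\log(2/s)\|v\|_s.$$

The last term is absorbed on the left. ∎

A *$\mathcal B$-trajectory* is a run of IHT with operator $\mathcal B$ and data $\mathcal BX_0$. Write $E^j=X^j-X_0$ and $f^j=\mathcal BE^j$. Then

$$X^{j+1}+\xi^j=X^j-\mu\mathcal B^*f^j, \tag{2.10}$$

where the discarded part $\xi^j$ is normal to the rank $r$ manifold at $X^{j+1}$.

The matrix $X^{j+1}$ is at least as close as $X^j$ to the right side of (2.10). Hence $|X^{j+1}-X^j|^2\le-2\mu\langle f^j,\mathcal B(X^{j+1}-X^j)\rangle$, and so

$$|X^{j+1}-X^j|\le2C_0\mu|f^j|,\qquad |f^{j+1}|^2\le|f^j|^2-\frac{|X^{j+1}-X^j|^2}{2\mu}. \tag{2.11}$$

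We measure distances by $[Z]^2:=|Z|^2-\mu|\mathcal BZ|^2$. This lies between $|Z|^2/2$ and $|Z|^2$ when $\operatorname{rank}Z\le4r$.

Fix $H=64C_1^2$. An *epoch at scale $s$* is a range $j_0\le j\le j_1$ with $2H\le\mu s^2(j_1-j_0)\le4H$. An iterate is *$s$-regular* if

$$|x^j|\le2\varepsilon\sqrt s,\qquad|f^j|\le\varepsilon s^{3/2},\qquad\|x^j\|_s\le10C_1\varepsilon\sqrt s .$$

**LEMMA 2.3.** *Let $\mathcal B$ be admissible at scale $s$, and let a $\mathcal B$-trajectory be $s$-regular at the start of an epoch at scale $s$.*

*(a) For $j_0<j\le j_1$ we have $\|x^j\|_s\le5C_1\varepsilon\sqrt s$. Moreover,*

$$[E^{j_1}]^2+2Hs^{-2}|f^{j_1}|^2\le(1+Cg_s)[E^{j_0}]^2,\qquad|f^{j_1}|\le2\varepsilon s^{3/2}/\sqrt H. \tag{2.12}$$

*In particular, $X^{j_1}$ is $(s/2)$-regular as soon as $|x^{j_1}|\le2\varepsilon\sqrt{s/2}$.*

*(b) If $\mathcal B=\mathcal A$, then*

$$\big|P_s\big(x^{j_1}-(I-\mu S^*S)^{j_1-j_0}x^{j_0}\big)\big|\lesssim g_s\varepsilon\sqrt s .$$

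*(c) Let $\mathcal B=\mathcal A$, and let $\tilde X^j$ be an $\mathcal A_t$-trajectory, $t\le s$, which is also $s$-regular at $j_0$. Then $\Delta^j=X^j-\tilde X^j$ satisfies*

$$[\Delta^{j_1}]\le(1+Cg_s)[\Delta^{j_0}]+C\varepsilon t/\sqrt s .$$

*Proof.* Put

$$h^j=x^{j+1}-x^j,\qquad G_j=|f^j|+\frac{|h^j|}{\mu s},\qquad\alpha_j=\mu\Big(s^2+\frac{G_j^2}{\varepsilon^2s}\Big).$$

By (2.11), $|f^j|\le\varepsilon s^{3/2}$ throughout the epoch, and $\sum_j|h^j|^2\le2\mu\varepsilon^2s^3$. Summing over the epoch therefore gives

$$\mu\sum_jG_j^2\lesssim\varepsilon^2s,\qquad\mu\sum_jG_j\lesssim\varepsilon/\sqrt s,\qquad\sum_j\alpha_j\lesssim1. \tag{2.13}$$

We argue by induction on $j$, assuming $\|x^i\|_s\le10C_1\varepsilon\sqrt s$ for $j_0\le i\le j$. By (2.2) and (2.11), $\|h^j\|_s\lesssim\varepsilon s$. Hence $\|x^{j+1}\|_s\le M\varepsilon\sqrt s$ for an absolute $M$, and (2.8) and (2.9) are available.

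*The residual.* Let $\xi_T$ and $\xi_\perp$ be the components of $\xi^j$ in $T$ and $T^\perp$. Equation (2.10) and the normality of $\xi^j$ give

$$\xi_\perp=\Phi(x^j)-\Phi(x^{j+1})-\mu\mathcal A_\perp^*f^j,\qquad\xi_T=-D\Phi(x^{j+1})^*\xi_\perp . \tag{2.14}$$

Here $|\Phi(x^j)-\Phi(x^{j+1})|\lesssim\varepsilon\sqrt s\,|h^j|$. For $t>s$, (2.10) also gives $\mu P^tS^*f^j=-P^t(h^j+\xi_T)$. By Lemma 2.1(b), (2.2) and (2.8),

$$\mu t|Q^tf^j|\lesssim|h^j|+\mu g_s\sqrt{st}\,\|f^j\|_s .$$

Summing as in Lemma 2.2, we obtain

$$\|f^j\|_s\lesssim G_j. \tag{2.15}$$

*The curvature term.* Let $Y$ have rank $r$ and $\|y\|_s\le M\varepsilon\sqrt s$. Put $v=x^{j+1}-y$. By (2.14),

$$\langle\xi^j,X^{j+1}-Y\rangle=\langle\xi_\perp,\ \Phi(x^{j+1})-\Phi(y)-D\Phi(x^{j+1})v\rangle .$$

The second factor is an integral of $D^2\Phi[v,v]$ along a segment. By (2.4), (2.5), (2.15), and the bound $\varepsilon|h^j|\le\mu G_j$,

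$$\begin{aligned}|\langle\xi^j,X^{j+1}-Y\rangle|&\lesssim\mu\sqrt s\,\theta_s\big(G_j\|v\|_s|v|+|f^j|\|v\|_s^2\big)\\&\lesssim\mu g_s\Big(s^2\|v\|_s^2+\frac{G_j^2}{\varepsilon^2s}|v|^2\Big).\end{aligned}$$

Applying (2.9) with any admissible $\mathcal B'$ gives

$$|\langle\xi^j,X^{j+1}-Y\rangle|\lesssim g_s\big(\mu|\mathcal B'(X^{j+1}-Y)|^2+\alpha_j|X^{j+1}-Y|^2\big). \tag{2.16}$$

*Part (a).* Subtract $X_0$ from (2.10) and take the inner product with $E^{j+1}$. The form $[\cdot]^2$ is positive on the span of $E^j$ and $E^{j+1}$, so

$$[E^{j+1}]^2+2\mu|f^{j+1}|^2\le[E^j]^2+2|\langle\xi^j,E^{j+1}\rangle| .$$

With (2.16) for $Y=X_0$, this becomes

$$[E^{j+1}]^2+\mu|f^{j+1}|^2\le[E^j]^2+Cg_s\alpha_j[E^{j+1}]^2.$$

Summing and using (2.13),

$$[E^{j+1}]^2+\mu\sum_{i=j_0}^{j}|f^{i+1}|^2\le(1+Cg_s)[E^{j_0}]^2\le8\varepsilon^2s .$$

Thus $|x^{j+1}|\le4\varepsilon\sqrt s$, and (2.9) gives $\|x^{j+1}\|_s\le5C_1\varepsilon\sqrt s$. This closes the induction. Since $|f^j|$ is nonincreasing, (2.12) follows. The last assertion of (a) uses $H\ge32$ and $\|\cdot\|_{s/2}\le\sqrt2\|\cdot\|_s$.

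*Part (b).* By (2.10) and (2.14),

$$x^{j+1}-(I-\mu S^*S)x^j=-\mu S^*\mathcal A_\perp\Phi(x^j)+D\Phi(x^{j+1})^*\xi_\perp .$$

Let $v$ be a unit vector in the range of $P_s$. Then $\|v\|_s\lesssim1$ and $\|Sv\|_s\lesssim s$, and (2.4) gives $|D\Phi(x^{j+1})v|\lesssim g_s\sqrt s$. By (2.8) and (2.15), the inner product of $v$ with the right side is $\lesssim\mu g_s(\varepsilon s^{5/2}+sG_j)$. By (2.13), these bounds sum to $\lesssim g_s\varepsilon\sqrt s$. This proves (b), because $I-\mu S^*S$ is a contraction commuting with $P_s$.

*Part (c).* Subtract the two instances of (2.10) and take the inner product with $\Delta^{j+1}$. The difference between the operators contributes $\mu$ times

$$\langle(\mathcal A^*\mathcal A-\mathcal A_t^*\mathcal A_t)\tilde E^j,\Delta^{j+1}\rangle=\langle SP_t\tilde E^j,\mathcal A\Delta^{j+1}\rangle+\langle\tilde f^j,SP_t\Delta^{j+1}\rangle .$$

In absolute value this is $\lesssim t\varepsilon\sqrt s\,|\mathcal A\Delta^{j+1}|+t\varepsilon s^{3/2}|\Delta^{j+1}|$. Apply (2.16) to both $\xi^j$ and $\tilde\xi^j$, with $\mathcal B'=\mathcal A$, and absorb all multiples of $\mu|\mathcal A\Delta^{j+1}|^2$ on the left. We get

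$$[\Delta^{j+1}]^2\le[\Delta^j]^2+Cg_s(\alpha_j+\tilde\alpha_j)[\Delta^{j+1}]^2+C\mu t^2\varepsilon^2s+C\mu t\varepsilon s^{3/2}[\Delta^{j+1}].$$

Let $\beta$ be the maximum of $[\Delta^j]$ over the epoch. Summation gives

$$\beta^2\le[\Delta^{j_0}]^2+Cg_s\beta^2+C\varepsilon^2t^2/s+C\beta\varepsilon t/\sqrt s,$$

which implies (c). ∎

### 2.4. Passing through the scales.

Let $j_s=\lceil H(s^{-2}-1)/\mu\rceil$. Then $j_s\le j\le j_{s/2}$ is an epoch at scale $s$. Let $X^j$ be an $\mathcal A$-trajectory, and for each $s\in\mathcal S$ let $X_s^j$ be an $\mathcal A_s$-trajectory.

We fix a starting scale $s_0\in\mathcal S$, a power of two $s_1\le s_0$, and a number $\Lambda\ge0$. To each power of two $s\le s_1$ we attach a power of two $\hat s\in[s,s_0]$, in such a way that $\widehat{s/2}\in\{\hat s,\hat s/2\}$. The auxiliary run $X_s^j$ is stopped at time $j_{\hat s}$, well before the deleted singular values matter. Define

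$$z_s:=x_s^{\,j_{\hat s}},\qquad\lambda_s:=\frac{\Lambda\sqrt s}{\varepsilon}+\sqrt{\frac s{\hat s}}+g_{\hat s}\sqrt{\frac{\hat s}s}\,.$$

**PROPOSITION 2.4.** *Assume the following, with a sufficiently small absolute constant $c_2$.*

*(i) At $j=j_{s_0}$, the iterate $X^j$ is $s_0$-regular and $|x^j|\le\varepsilon\sqrt{s_0}$. For every scale $s\le s_1$, the iterate $X_s^j$ is $s_0$-regular and $|X^j-X_s^j|\le\Lambda s$.*

*(ii) $|P_sx^j|\le c_2\varepsilon\sqrt s$ for all scales $s\in[s_1,s_0]$ and all $j\le j_{\hat s_1}$.*

*(iii) $\displaystyle\sum_{s\in\mathcal S,\,s\le s_0}g_s\log(2/s)+\lambda_{s_1}+\sum_{s\in\mathcal S,\,s<s_1}\lambda_s\le c_2$.*

*(iv) For all scales $s\le t\le s_1$, inequality (2.7) holds with $z=z_t-z_{2t}$ if $t<s_1$, and with $z=z_{s_1}$ if $t=s_1$.*

*Then for every scale $s\le s_0$, the iterate $X^{j_s}$ is $s$-regular and $|x^{j_s}|\le\varepsilon\sqrt s$.*

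*Proof.* Suppose the conclusion holds at all scales from $s_0$ down to some $s>s_*$. We claim that

$$|P_sx^{j_s}|\le\varepsilon\sqrt s/4. \tag{2.17}$$

Given the claim, apply Lemma 2.3(b) to $P_sx^{j_{s/2}}$, and (2.9) and (2.12) to the rest of $x^{j_{s/2}}$. This gives

$$|x^{j_{s/2}}|\le\Big(\frac14+\frac{2C_1}{\sqrt H}+Cg_s\Big)\varepsilon\sqrt s\le\varepsilon\sqrt{s/2}.$$

Lemma 2.3(a) then gives the conclusion at scale $s/2$. It remains to prove (2.17).

Summing Lemma 2.3(b) over consecutive epochs gives, for scales $s_0\ge u\ge u'\ge t\ge s$,

$$\big|P_t\big(x^{j_{u'}}-(I-\mu S^*S)^{j_{u'}-j_u}x^{j_u}\big)\big|\lesssim g_u\varepsilon\sqrt u . \tag{2.18}$$

If $s\ge\hat s_1$, the claim is contained in (ii). If $s_1\le s<\hat s_1$, it follows from (ii) and (2.18) with $u=\hat s_1$, because $g_{\hat s_1}\sqrt{\hat s_1}\le\lambda_{s_1}\sqrt{s_1}$. So let $s<s_1$.

First we compare the true and auxiliary runs. Fix a scale $t\in[s,s_1]$, and apply Lemma 2.3(c) over successive epochs. By (iii), the factors $1+Cg_u$ have product at most $2$. Hence at each time $j_u$ with $\hat t\le u\le s_0$,

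$$|X^{j_u}-X_t^{j_u}|\lesssim\Lambda t+\varepsilon t/\sqrt u\le\lambda_t\varepsilon\sqrt t .$$

In particular $|x_t^{j_u}|\le2\varepsilon\sqrt u$. So the auxiliary run is $u$-regular by Lemma 2.3(a), which justifies the next application of the lemma. Taking $u=\hat t$ gives

$$|z_t-x^{j_{\hat t}}|\lesssim\lambda_t\varepsilon\sqrt t. \tag{2.19}$$

Next we compare consecutive auxiliary runs. Let $s\le t<s_1$, and put $u=\widehat{2t}$ and $u'=\hat t\in\{u,u/2\}$. On the range of $P_t$, the operator $(I-\mu S^*S)^{j_{u'}-j_u}$ is within $C(t/u)^2$ of the identity. So (2.18) gives

$$|P_t(x^{j_{u'}}-x^{j_u})|\lesssim\big(g_u+(t/u)^2\big)\varepsilon\sqrt u\lesssim\lambda_{2t}\varepsilon\sqrt t .$$

Together with (2.19), this yields

$$|P_t(z_t-z_{2t})|\lesssim(\lambda_t+\lambda_{2t})\varepsilon\sqrt t.$$

By (ii) and (2.19), we also have $|P_{s_1}z_{s_1}|\lesssim c_2\varepsilon\sqrt{s_1}$.

Now write $z_s=z_{s_1}+\sum_{s\le t<s_1}(z_t-z_{2t})$ and apply (iv) to each term. The factor $\sqrt{s/t}$ converts each $\sqrt t$ into $\sqrt s$, and (iii) gives

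$$|P_sz_s|\lesssim c_2\varepsilon\sqrt s .$$

Finally, use (2.19) with $t=s$, and (2.18) with $u=\hat s$ and $u'=t=s$. They give $|P_sx^{j_s}|\le|P_sz_s|+C\lambda_s\varepsilon\sqrt s$. This proves (2.17). ∎

**LEMMA 2.5.** *Let $s=s_*$ and $\eta=C_3\sqrt{g_s}\le1$, where $C_3$ is a sufficiently large absolute constant. Suppose that $\sigma_{\min}(S)\ge\eta s$, and that $X^{j_0}$ is $s$-regular with $|x^{j_0}|\le\varepsilon\sqrt s$. Then*

$$|E^j|\lesssim\varepsilon\sqrt s\,\exp\big(-c\eta^2s^2\mu(j-j_0)\big)\qquad(j\ge j_0).$$

*Proof.* Run one epoch at scale $s$, and let $x,f$ be the final values. By (2.8),

$$\eta s|P_sx|\le|Q_sSx|\le|f|+Cg_ss\|x\|_s .$$

Since $g_s/\eta$ is small, combining this with (2.9) gives $|f|\gtrsim\eta s|x|$. Then (2.12) yields

$$(1+c\eta^2)[E^{j_1}]^2\le(1+Cg_s)[E^{j_0}]^2 .$$

For large $C_3$, this is a contraction by a factor $1-c'\eta^2$. In particular $|x^{j_1}|\le\sqrt2\,[E^{j_0}]\le2\varepsilon\sqrt s$. So $X^{j_1}$ is again $s$-regular, and the argument repeats indefinitely. Within an epoch, the error is bounded by a constant multiple of its initial value, by the proof of Lemma 2.3(a). ∎

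### 2.5. Proof of Theorem 1.1.

Condition on $X^0$, and start every auxiliary run at $X^0$. Take $\omega=1$ and $\varepsilon=C_2\vartheta$ with $C_2$ large, so that $\varepsilon\le g_s\le2\varepsilon$. Choose

$$s_0=1,\qquad\Lambda=0,\qquad s_1\in(\varepsilon/2,\varepsilon],\qquad\hat s=s/s_1 .$$

Then $j_{s_0}=j_{\hat s_1}=0$. We check the hypotheses of Proposition 2.4.

- Hypothesis (i) holds because $|E^0|\le\vartheta$ and $C_2$ is large.
- Hypothesis (ii) follows from (2.7) with $t=1$ and $z=x^0$.
- Since $\lambda_s\le4\sqrt\varepsilon$, the sum in (iii) is $\lesssim\varepsilon L^2+\sqrt\varepsilon L$. This is small by (1.3).
- Both $z_t$ and $z_{2t}$ are functions of $\mathcal A_t$, so (iv) follows from (2.7).

These events and that of Lemma 2.1 fail with total probability at most $CLe^{-ck_*}$. Since $L\le\vartheta^{-1/2}$ and $k_*=K+\vartheta^{-1/4}$, this is at most $C\vartheta^{1/4}e^{-cK}$.

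It remains to check the hypothesis on $\sigma_{\min}(S)$ in Lemma 2.5. By (2.3) and $s_*\le k_*/d$,

$$\mathbb P\big(\sigma_{\min}(S)<\eta s_*\big)\le\Big(\frac{2e\eta k_*}{K+1}\Big)^{K+1}\le C\vartheta^{1/4}e^{-cK}. \tag{2.20}$$

Indeed, if $K\ge\vartheta^{-1/4}$, the middle expression is at most $e^{-K}$, because $\eta$ is small. Otherwise it is at most $(C\vartheta^{1/4})^{K+1}$, because $\eta\le C\sqrt\vartheta$.

Proposition 2.4 and Lemma 2.5 now give (1.5), since $\eta^2\ge\vartheta$, $s_*\ge(K+1)/(2d)$ and $\mu s_*^2j_{s_*}\lesssim1$. ∎

### 2.6. Proof of Theorem 1.2.

Here $\omega=\vartheta$, $|X_0|\le\kappa$ and $r\le\kappa^2$. The initial error is no longer small, and the smallness of $g_s$ comes from $\theta_s$ instead.

Start the auxiliary runs at $X_s^0=H_r(\mathcal A_s^*\mathcal A_sX_0)$, so that $X_s^j$ is again a function of $\mathcal A_s$. We first show that, over a bounded time, IHT follows the linear iteration

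$$\ell^j:=(I-\mu S^*S)^j(S^*S-I)X_0 .$$

**LEMMA 2.6.** *For every $\tau\ge1$ there is $\Lambda=\Lambda(\kappa,\tau)$ with the following property. Let $\vartheta\le\Lambda^{-2}$ and $\mu\le c/\kappa$. On the event of Lemma 2.1, outside a further event of probability $\Lambda e^{-\sqrt d/\Lambda}$,*

$$|E^j-\ell^j|\le\Lambda\vartheta,\qquad|X^j-X_s^j|\le\Lambda s$$

*for all $j\le\tau/\mu$ and all scales $s\le\Lambda^{-2}$.*

*Proof.* The constants in $O(\cdot)$ may depend on $\kappa$ and $\tau$. Each probabilistic estimate below fails with probability at most $Ce^{-c\vartheta^2n}$, and $\vartheta^2n\ge\sqrt d/(2r)$.

*A comparison sequence.* Let $\mathcal L\subset T$ be the space of matrices whose last $m-r$ rows vanish. Let $\mathcal A_{\mathcal L}$ and $\mathcal A'$ be the restrictions of $\mathcal A$ to $\mathcal L$ and $\mathcal L^\perp$. Define

$$Z^0=\mathcal A_{\mathcal L}^*b,\qquad Z^{j+1}=Z^j-\mu\mathcal A_{\mathcal L}^*\mathcal A(Z^j-X_0),\qquad\Gamma^j=\mathcal A'^*\mathcal A(Z^j-X_0).$$

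Then $Z^j=q_j(\mathcal A_{\mathcal L}^*\mathcal A_{\mathcal L})X_0$, where

$$q_j(\lambda)=1-(1-\lambda)(1-\mu\lambda)^j\ge\lambda/C_0^2\qquad\text{on }[0,C_0^2].$$

Write $Z^j=a_jX_0+R^j$ with $R^j\perp X_0$. Since $|b|=(1+O(\vartheta))|X_0|$, we have $a_j\ge1/(2C_0^2)$. By rotation invariance, the direction of $R^j$ is uniform in $\mathcal L\cap X_0^\perp$. As $|R^j|\lesssim\kappa$, its leading $r\times r$ block has norm $O(\vartheta)$. Hence

$$\sigma_r(Z^j)\ge c_0:=1/(4C_0^2).$$

Given $\mathcal A_{\mathcal L}$, the nonzero entries of $\Gamma^j$ are independent Gaussians of variance $O(1/p)$. Let $V_j$ and $V$ be the projections onto the row spaces of $Z^j$ and $X_0$. Since $mr\le\vartheta^2p$,

$$|\Gamma^jV_{j+1}|+|\Gamma^jV|=O(\vartheta). \tag{2.21}$$

The quantities just estimated are $O(1)$-Lipschitz in $\mu j$, by Lemma 2.1(a). A union bound over $O(1/\vartheta)$ times therefore gives the estimates for all $j\le\tau/\mu$.

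*The starting point.* Conditioning on $b$ gives

$$Y:=\mathcal A^*b=(1+O(\vartheta))X_0+\nu G,$$

where $G$ is standard Gaussian and $\nu=|b|/\sqrt p$. Thus $n\nu^2=O(1)$ and

$$\|YY^*-X_0X_0^*-n\nu^2I\|=O(\vartheta).$$

So $YY^*$ has a gap of at least $1/2$ after its $r$th eigenvalue. By the Davis–Kahan theorem, the projection onto its top $r$ eigenvectors is within $O(\vartheta)$ of the projection onto the first $r$ coordinates. This gives $|X^0-Z^0|=O(\vartheta)$. By Lemma 2.1(a) and (b), $\|Y-\mathcal A_s^*\mathcal A_sX_0\|=O(s)$. The same gap then gives $|X^0-X_s^0|=O(s)$.

*Stability over a bounded time.* Each of the sequences $X^j$, $X_s^j$ and $Z^j$ satisfies a recursion

$$\tilde X^{j+1}+\tilde\xi^j=\tilde X^j-\mu\mathcal A^*\mathcal A(\tilde X^j-X_0)+\mu\tilde F^j,$$

with $\tilde\xi^j$ normal at $\tilde X^{j+1}$. The forcing terms are as follows.

- For $X^j$, the forcing is zero.
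- For $X_s^j$, it is $(\mathcal A^*\mathcal A-\mathcal A_s^*\mathcal A_s)(X_s^j-X_0)$.
- For $Z^j$, it is $\Gamma^jV_{j+1}$, and $\tilde\xi^j=-\mu\Gamma^j(I-V_{j+1})$.

In each case the residuals are $\lesssim\kappa$ and the steps are $\lesssim\kappa\mu$. Hence $|\langle\tilde\xi^j,Z\rangle|\lesssim\kappa\mu|Z|$ whenever $\operatorname{rank}Z\le r$.

Let $X$ and $\tilde X$ have rank $r$, and put $\Delta=X-\tilde X$. The normal component of $\tilde X$ at $X$ equals that of $\Delta\tilde X^\dagger\Delta$. It therefore has rank at most $r$ and norm at most $|\Delta|^2/\sigma_r(\tilde X)$; compare [18].

Now subtract two of the recursions and take the inner product with $\Delta^{j+1}$. While both sequences stay within $c_0/4$ of $Z^j$, their next terms have $r$th singular value at least $c_0/2$, and we obtain

$$(1-C\kappa\mu)|\Delta^{j+1}|\le(1+C\mu)|\Delta^j|+\mu\varphi .$$

Here $\varphi=O(\vartheta)$ for the pair $(X^j,Z^j)$, and $\varphi=O(s)$ for the pair $(X^j,X_s^j)$. Induction on $j$ gives $|X^j-Z^j|=O(\vartheta)$ and $|X^j-X_s^j|=O(s)$.

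Finally, $Z^j-X_0$ satisfies the recursion of $\ell^j$ with the additional term $\mu\Gamma^jV$. The initial values differ by the lower left block of $Y$, whose norm is $O(\vartheta)$. So (2.21) gives $|Z^j-X_0-\ell^j|=O(\vartheta)$. ∎

We can now finish the proof of Theorem 1.2. By (2.7), $|P_tX_0|\lesssim\kappa\sqrt t$ for all scales $t$. Together with Lemma 2.1(b), this gives

$$|P_t\ell^j|\lesssim\kappa\sqrt t\quad(t\in\mathcal S),\qquad|P^t\ell^j|\lesssim\kappa\sqrt t\,e^{-c\mu jt^2}\quad(t>s_*).$$

Summing over blocks gives, for every scale $s\le1/2$,

$$\|\ell^{j_s}\|_s\lesssim\kappa\sqrt s,\qquad|S\ell^{j_s}|\lesssim\kappa s^{3/2}. \tag{2.22}$$

Take $\varepsilon=C_2\kappa$ with $C_2$ a large absolute constant. Let $\hat s$ be the smallest power of two which is at least $\min(s/\vartheta,s^{2/3})$. Then

$$\lambda_s\lesssim\Lambda\sqrt s+\varepsilon\big(\sqrt\vartheta+s^{1/6}\big).$$

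The sum in hypothesis (iii) is therefore

$$\lesssim\varepsilon\sqrt{s_0}\log(2/s_0)+(\Lambda+\varepsilon)s_1^{1/6}+\varepsilon\big(\vartheta L^2+\sqrt\vartheta L\big). \tag{2.23}$$

We choose the remaining constants in the following order, each depending only on $\kappa$.

1. Choose a power of two $s_0\le1/2$ which makes the first term of (2.23) small.
2. Let $\Lambda$ be given by Lemma 2.6 with $\tau=Hs_0^{-2}$.
3. Choose $s_1\le\Lambda^{-2}$ so that the second term of (2.23) is small, $2s_1^{2/3}\le s_0$, and $\Lambda s_1\le s_0^2$.
4. Choose $c$ in (1.3) so that the third term is small, and so that Lemma 2.6 with $\tau=Hs_1^{-2}$ gives $|E^j-\ell^j|\le s_1^2$.

Suppose first that $s_*\le s_0$. Hypotheses (i) and (ii) follow from (2.22), the bound on $P_t\ell^j$, and Lemma 2.6. Hypothesis (iii) follows from (2.23), and (iv) from (2.7).

The bound (2.20) remains valid, with constants depending on $\kappa$. Indeed $\eta$ is small, and when $K<\vartheta^{-1/4}$ we have $s_*\le2\vartheta^2$, so that $g_{s_*}\lesssim\kappa\vartheta$. Proposition 2.4 and Lemma 2.5 now give (1.5).

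Suppose instead that $s_*>s_0$, so that $K\ge s_0d/2$. We then use Lemma 2.5 directly, with $\varepsilon$ replaced by a small constant depending on $s_0$. By (2.20), $\sigma_{\min}(S)$ is bounded below in terms of $\kappa$, so $|\ell^j|$ decays exponentially in $\mu j$. Apply Lemma 2.6 with a sufficiently large $\tau=\tau(\kappa)$, and decrease $c$ if necessary. At $j_0=\lfloor\tau/\mu\rfloor$ the hypotheses of Lemma 2.5 hold, and (1.5) follows again. ∎

## 3. Comparison with other algorithms.

*Nonconvex methods.* Restricted isometry analyses of hard thresholding and its Riemannian variants [5, 8, 15, 18] need $p\ge Cd$. So do the more recent Gaussian analyses of factored gradient descent [13], scaled gradient descent [9] and the Riemannian Gauss–Newton method [19], and the landscape results of [11]. Those results cover square matrices and growing rank, which Theorem 1.2 does not. In return, Theorem 1.2 removes the oversampling factor altogether when $m\le cn/\log^4n$.

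Local analyses of projected gradient descent, such as [17], identify the asymptotic rate in a neighborhood controlled by the conditioning of $S$. At the oracle rate such a neighborhood is polynomially small in $d$. Theorem 1.1 allows a distance $c\sigma_r/\log^2d$, provided the starting point is independent of $\mathcal A$.

*Nuclear norm minimization.* Its phase transition is known precisely [1, 3]. For $r\ll m$ it lies at about $p=2r(m+n+\sqrt{mn})$, that is, at $\rho$ between $1/3$ and $1/2$. Corollary 1.3(b) therefore proves, for wide matrices of bounded rank and condition number, that hard thresholding succeeds far beyond the convex relaxation. This is the ordering reported empirically in [15].

*Message passing.* Romanov and Gavish [12] give numerical evidence that message passing with an optimal singular value shrinker has a transition close to $\rho=1$. The Bayes-optimal error in the proportional regime is computed in [20]. Both works concern the leading order in $p$, and neither analyzes IHT.

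*Rank minimization.* With $d+1$ Gaussian measurements, a fixed $X_0$ is almost surely the only solution of rank at most $r$ [4]. With $d$ measurements this can fail, as the case $r=1$ shows.

A generic system of $d$ linear equations has $\binom{m+n-2}{m-1}$ distinct complex solutions of rank one, this being the degree of the Segre variety. The system (1.1) is generic for almost every pair $(\mathcal A,X_0)$. Since $GL_m\times GL_n$ acts transitively on rank one matrices, it is almost surely generic for each fixed $X_0$. Nonreal solutions come in conjugate pairs. So whenever the binomial coefficient is even, there is almost surely a second real solution.

In that case rank minimization does not determine $X_0$. Under the hypotheses of Corollary 1.3(a), IHT nevertheless selects $X_0$ with probability tending to one.

## 4. Conclusions.

Under Gaussian sensing, IHT with a small constant stepsize can operate at the oracle rate. From an independent warm start it does so for every shape and rank. From its usual starting point it does so for sufficiently wide matrices of bounded rank and condition number. The bound on the number of iterations grows like $(d/(K+1))^2$, up to the factor $1/\vartheta$, while the admissible nonlinearity shrinks only like $1/L^2$. This agrees with the observation in [15] that the recovery region is enlarged by accepting slow convergence.

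The results do not account for all of the experiments in [15]. We have not proved convergence from the spectral starting point for square matrices or for growing rank, and our constants are not explicit. We do not know whether the powers of $L$ are optimal. Adaptive stepsizes are not covered, because Lemma 2.3(c) compares runs which share their stepsizes. Entry sensing lacks the rotation invariance behind (2.7), and would need a replacement for it.
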